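# Barcodes of random samples determine periodic porous structures up to isometry

Claude

*Autonomous unpublished manuscript*

**Keywords:** Computational Topology, Persistent Homology, Porous Classification, Global Rigidity

## Abstract

Porous structures can be classified by sampling points in a window, computing the degree-one persistence barcode, and vectorizing its rank function. We prove that this procedure separates all periodic structures, provided that the sample and the window are large enough. A structure is modeled by an arbitrary triply periodic measure on $\mathbb R^3$ of mean density one, with no smoothness or genericity assumption. If two such measures are not related by an isometry, their barcodes have different laws for every sufficiently large sample size and then every sufficiently large window. This holds for the Vietoris–Rips and Čech filtrations, and finitely many Haar coefficients of the rank function detect the difference.

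For connected real-analytic periodic surfaces, including connected embedded triply periodic minimal surfaces, one exactly known barcode of a Poisson sample suffices. It identifies the surface with no false positives and with failure probability exponentially small in the volume of the window. Periodicity cannot simply be dropped: two non-congruent nine-point sets have the same laws of Čech barcodes in all degrees. The results concern identifiability, and the constants are far too large for practical use.

## 1. Introduction

Persistent homology summarizes a point cloud by a barcode, whose bars record the scales at which holes appear and disappear. Barcodes and their persistence rank functions (PRFs) are established descriptors of granular and porous materials [1, 2].

Dong, Hu, Zhou and Lin [3] use them to classify porous models built from triply periodic minimal surfaces (TPMSs). They sample points from a cubical piece of a model and compute the degree-one Vietoris–Rips (V-R) barcode. The Haar coefficients of its PRF are then passed to a classifier. They prove that these coefficients are stable, and they report an accuracy of 81.6% on nine types of surface.

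Stability does not say whether different structures produce different features. The Haar expansion is invertible, so the essential loss occurs earlier. A barcode is an unordered list of pairs of lengths. It retains neither the positions of the points nor the information of which points produced which length. If two structures gave the same distribution of barcodes, no vectorization and no amount of training data could separate them. The question is whether this can happen for the periodic structures used in material design.

**Our contribution:** We show that it cannot happen in large windows.

- The laws of the degree-one barcodes of random samples, over all sample sizes and arbitrarily large windows, determine a normalized periodic measure on $\mathbb R^3$ up to isometry (Theorem 4.2). This covers solids, surfaces, strut lattices and crystals. The Haar features of [3] inherit the property (Corollary 1).
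- A single exact barcode from a large window is enough in two cases. It separates two periodic measures that give no mass to algebraic surfaces, at low sampling intensity (Theorem 6.1). It identifies a connected analytic periodic surface at any intensity (Theorem 6.2).

The proofs have two main ingredients. First, we construct open sets of point clouds that are determined by their degree-one barcodes alone. Second, we show that the statistics of a periodic structure on any open set of shapes, taken at all scales, determine its statistics on all shapes.

## 2. Related Work

**Barcodes of subsamples:** Laws of barcodes of random samples were proposed as invariants by Blumberg et al. [4] and studied further by Gómez and Mémoli [5]. Gromov's reconstruction theorem [6] gives completeness when the whole distance matrix of each sample is observed. Solomon, Wagner and Bendich [7] prove inverse theorems for barcodes of subsets when each barcode is labelled by its subset. Here no labels are available and only one homological degree is observed. To our knowledge, completeness for periodic structures was not known under these conditions.

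**Fibers of persistence:** Smith and Kurlin [8] exhibit generic families of clouds with identical degree-one persistence. The work closest to ours is that of Beers et al. [9]. They show that a generic cloud is determined by its V-R persistence if an associated graph of critical edges is globally rigid. We take from them the idea of applying rigidity theory to barcodes. The new difficulty is to construct rigid examples when only degree one is seen, so that the entire minimum spanning tree is hidden. Our Čech example uses the linked circles of Edelsbrunner and Pach [10].

**Invariants of periodic structures:** Pair correlations do not determine a crystal, and higher correlations are the classical remedy [11]. The density fingerprint [12] is complete for generic periodic point sets. Our theorem needs neither discreteness nor genericity. Its Fourier-analytic step is in the spirit of the asymptotics of Agmon and Hörmander [13] for measures on submanifolds.

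## 3. Barcodes of Sampled Structures

This section fixes the sampling model and states the geometric result on which the later theorems rest.

### 3.1. Periodic Media and Samples

For $x=(x_1,\dots,x_k)\in(\mathbb R^3)^k$, let $\mathrm{Bc}(x)$ be the degree-one barcode over a fixed field, without bars of length zero. One of two filtrations is fixed throughout. At scale $t$, the V-R complex consists of the subsets of diameter at most $t$. The Čech complex consists of the subsets contained in a closed ball of radius $t$. The map $\mathrm{Bc}$ is continuous for the bottleneck distance [14].

A *periodic medium* is a locally finite positive Borel measure $\mu$ on $\mathbb R^3$ that is invariant under a lattice $\Lambda$ of rank three. It is normalized by $\mu(D)=\mathrm{vol}(D)$, where $D$ is a fundamental cell. Different media may have different lattices. *Congruent* always means related by an isometry of $\mathbb R^3$, with reflections allowed.

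A *window* $W_L$ is a cube of side $L$. Its position and orientation may be chosen by any rule, deterministic or random, and our estimates are uniform in this choice. Given the window, draw $k$ independent points from the normalized restriction of $\mu$ to it. The law of their barcode is denoted by $P^\mu_{k,L}$.

### 3.2. Point Clouds Determined by Their Barcodes

The *readable lengths* of a V-R barcode are the endpoints of its bars. Those of a Čech barcode are twice its birth values. In both cases every readable length of $\mathrm{Bc}(x)$ is a distance between two points of $x$. For Čech this holds because a degree-one class can be born only when an edge enters. A pair $ij$ is *visible* if $|x_i-x_j|$ is readable.

A tuple is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For a graph $G$ on $\{1,\dots,k\}$, the *$G$-lengths* of $x$ are the numbers $|x_i-x_j|$ with $ij\in G$. The graph is *globally rigid* if these lengths, labelled by their edges, determine every generic $x$ up to congruence. We use the following known facts in $\mathbb R^3$, for graphs with at least five vertices.

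- **(R1)** Global rigidity is preserved by adding edges, by adding a vertex with four neighbors, and by *1-extension*. The last operation deletes an edge $uv$ and adds a vertex joined to $u$, $v$ and two other vertices [15].
- **(R2)** The graph of a 4-connected triangulation of the torus is globally rigid [16]. So is every 12-connected graph [17].
- **(R3)** Let $G$ be globally rigid and $x$ generic. If every $G$-length of $x$ occurs as a distance in an arbitrary $k$-tuple $y$, then $y$ is congruent to a relabelling of $x$ [18].
- **(R4)** Let $G$ be globally rigid and $x$ generic. If every $G$-length of $x$ occurs as a distance in a generic tuple $y$ of any size, then $y$ contains a congruent copy of $x$ [19].

In (R3) and (R4) the $G$-lengths are distinct. They therefore select a graph on the points of $y$ with the same edge lengths as $G$, which is the setting of [18, 19].

**Theorem 3.1.** *There is an absolute constant $k_*\ge26$ with the following property. For every $k\ge k_*$ and either filtration, there are a globally rigid graph $G$ on $\{1,\dots,k\}$ and a nonempty open set $U\subset(\mathbb R^3)^k$, invariant under isometries and dilations, such that for every $x\in U$:*

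1. *all edges of $G$ are visible;*
2. *every $y\in(\mathbb R^3)^k$ with $\mathrm{Bc}(y)=\mathrm{Bc}(x)$ is congruent to a relabelling of $x$.*

*Proof.* See Appendix A. □

The conclusion holds at every point of $U$, generic or not. This is what allows us to treat singular media such as crystals.

## 4. Theoretical Guarantee: Completeness

Theorem 3.1 shows that barcodes reveal how often a medium contains each shape in $U$. These shapes are very special. We now show that their frequencies determine the frequencies of all other shapes.

### 4.1. Correlation Measures

Let $g(p)=R(p+t)$, where $R$ is uniform in $O(3)$ and $t$ is independent and uniform in $D$. The *$k$-point correlation measure* of $\mu$ is

$$\Gamma^\mu_k=\mathbb E\big[(g_*\mu)^{\otimes k}\big].\tag{1}$$

**Theorem 4.1.** *Let $\mu,\mu'$ be periodic media, and let $U\subset(\mathbb R^3)^k$ be nonempty, open, and invariant under $O(3)$ and dilations. If $\Gamma_k^\mu=\Gamma_k^{\mu'}$ on $U$, then $\Gamma_j^\mu=\Gamma_j^{\mu'}$ everywhere for all $j\le k$.*

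*Proof.* See Appendix B. □

### 4.2. Completeness of Barcodes and Feature Vectors

**Theorem 4.2 (Completeness).** *Let $\mu,\mu'$ be non-congruent periodic media, and fix either filtration. There is $k_0$ such that, for every $k\ge k_0$, some bounded Borel function $\Theta$ of the degree-one barcode satisfies*

$$\lim_{L\to\infty}L^{3(k-1)}\!\int\Theta\,dP^\mu_{k,L}\ \ne\ \lim_{L\to\infty}L^{3(k-1)}\!\int\Theta\,dP^{\mu'}_{k,L}.\tag{2}$$

*Both limits exist and are finite. In particular, $P^\mu_{k,L}\ne P^{\mu'}_{k,L}$ for all sufficiently large $L$.*

*Proof.* See Appendix C. □

Congruent media have the same laws when their windows are placed correspondingly. So the equivalence relation in the theorem is the best possible.

The extended PRF of a barcode $\{(b_i,d_i)\}$ is $\widetilde r=\sum_i\mathbf 1_{[b_i,d_i]^2}$. The feature vector of [3] consists of its tensor Haar coefficients on $[0,B]^2$, up to a chosen resolution.

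**Corollary 1.** *Given finitely many pairwise non-congruent periodic media, there are $k$, $L$, $B$ and a finite Haar resolution for which the laws of their feature vectors are pairwise different. From the feature vectors of $n$ independent clouds, the medium can be identified with error probability at most $Ce^{-cn}$, where $C,c>0$ do not depend on $n$.*

*Proof.* See Appendix C. □

## 5. The Role of Periodicity

Theorem 4.2 is not an instance of a general reconstruction theorem for measures. The following example adapts a construction of Billera, Thomas and van Willigenburg [20] for compositions with the same coarsenings.

**Proposition 5.1.** *There are two non-congruent nine-point subsets of the unit circle whose independent uniform samples of any given size have the same law of Čech barcodes, jointly in all degrees.*

*Proof.* Identify $\mathbb Z_{18}$ with the vertices of a regular polygon, and set

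$$A=\{0,3,9\},\qquad X=A\cup(1+3\mathbb Z_{18}),\qquad X'=A\cup(2+3\mathbb Z_{18}).$$

The cyclic gap sequences are $(3,3,2,1,2,1,3,2,1)$ and $(3,3,1,2,1,2,3,1,2)$. They are not related by rotation or reversal, so $X$ and $X'$ are not congruent.

Let $Y\subset X$. If $Y\cap A$ is empty, map $Y$ to $-Y$. Otherwise, cut the circle at the points of $Y\cap A$ and reverse each arc. This gives a bijection from subsets of $X$ to subsets of $X'$ that preserves cardinality and the multiset of gaps.

For $t<1$, the Čech complex of $Y$ is the nerve of the arcs of angular radius $\arcsin t$ around its points. For $t\ge1$ it is a full simplex. By the nerve theorem, the barcode depends only on the multiset of gaps. Finally, the probability that a sample has underlying set $Y$ depends only on the sample size and on $|Y|$. □

## 6. Application: Classification of Porous Structures

Corollary 1 uses many clouds from one structure. This section treats classification from a single cloud. The cloud is a Poisson process with intensity measure $\lambda\mu|_{W_L}$, and its barcode is assumed to be known exactly.

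### 6.1. Porous Solids

Call a medium *diffuse* if it gives mass zero to the zero set of every nonzero real polynomial. Every medium with a density is diffuse, including the volume measure of any periodic porous solid.

**Theorem 6.1.** *Let $\mu,\mu'$ be non-congruent diffuse periodic media. There is $\lambda_0>0$ such that, for every fixed $\lambda\in(0,\lambda_0)$, a test based on one degree-one barcode distinguishes them with error probability $O(L^{-3})$ as $L\to\infty$.*

*Proof.* See Appendix D. □

### 6.2. Porous Surfaces

A *periodic analytic surface* is a connected real-analytic surface $S\subset\mathbb R^3$ that is properly embedded, has no boundary, and is invariant under a lattice of rank three. It is sampled according to its normalized area measure. Connected embedded TPMSs are of this kind. So are the connected regular level sets of periodic trigonometric polynomials, which is the form of approximation used in [3].

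**Theorem 6.2.** *For every periodic analytic surface $S$ and either filtration, there is a set $\mathcal A_S$ of degree-one barcodes with the following properties.*

1. *If $S'$ is a periodic analytic surface not congruent to $S$, then the barcode of an independent or Poisson sample from $S'$, in any window, lies in $\mathcal A_S$ with probability zero.*
2. *For every $\lambda>0$ there is $c>0$ such that, for large $L$, the barcode of a Poisson sample from $S$ lies in $\mathcal A_S$ with probability at least $1-e^{-cL^3}$.*
3. *If $L\ge C\operatorname{diam}D$, where $C$ is an absolute constant and $D$ is a fundamental cell for $S$, then the barcode of $k_*$ independent points from $S$ lies in $\mathcal A_S$ with positive probability.*

*Proof.* See Appendix D. □

By parts 1 and 3, the single sample size $k_*$ separates all periodic analytic surfaces.

## 7. Discussion and Conclusion

The laws of degree-one barcodes of random samples form a complete isometry invariant of periodic media in $\mathbb R^3$. The pipeline of [3] can therefore separate any two non-congruent periodic structures once the sample size, the window and the Haar resolution are large enough.

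Three restrictions should be kept in mind. First, the windows must span many periods, and the proofs rely on very rare configurations. The theorems thus do not explain the accuracy observed at the parameters used in [3]. Second, Section 6 uses exact algebraic relations among bar endpoints and makes no claim about rounded barcodes. Third, Corollary 1 uses nonlinear statistics of the feature vector. We do not know whether the mean PRF alone, over all sample sizes and windows, is complete.

## References

[1] Robins, V, Turner, K. Principal component analysis of persistent homology rank functions with case studies of spatial point patterns, sphere packing and colloids. Physica D 2016;334:99–117.

[2] Lee, Y, Barthel, S, Dłotko, P, Moosavi, SM, Hess, K, Smit, B. Quantifying similarity of pore-geometry in nanoporous materials. Nature Communications 2017;8:15396.

[3] Dong, Z, Hu, C, Zhou, C, Lin, H. Vectorization of persistence barcode with applications in pattern classification of porous structures. Computers & Graphics 2020.

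[4] Blumberg, AJ, Gal, I, Mandell, MA, Pancia, M. Robust statistics, hypothesis testing, and confidence intervals for persistent homology on metric measure spaces. Foundations of Computational Mathematics 2014;14.

[5] Gómez, M, Mémoli, F. Curvature sets over persistence diagrams. Discrete & Computational Geometry 2024;72.

[6] Gromov, M. Metric Structures for Riemannian and Non-Riemannian Spaces. Birkhäuser; 1999.

[7] Solomon, E, Wagner, A, Bendich, P. From geometry to topology: Inverse theorems for distributed persistence. In: Symposium on Computational Geometry. 2022.

[8] Smith, P, Kurlin, V. Generic families of finite metric spaces with identical or trivial 1-dimensional persistence. Journal of Applied and Computational Topology 2024;8.

[9] Beers, D, Harrington, HA, Leygonie, J, Lim, U, Theran, L. Fibers of point cloud persistence. arXiv:2411.08201; 2024.

[10] Edelsbrunner, H, Pach, J. Maximum Betti numbers of Čech complexes. In: Symposium on Computational Geometry. 2024.

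[11] Grünbaum, FA, Moore, CC. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. Acta Crystallographica A 1995;51.

[12] Edelsbrunner, H, Heiss, T, Kurlin, V, Smith, P, Wintraecken, M. The density fingerprint of a periodic point set. In: Symposium on Computational Geometry. 2021.

[13] Agmon, S, Hörmander, L. Asymptotic properties of solutions of differential equations with simple characteristics. Journal d'Analyse Mathématique 1976;30.

[14] Chazal, F, de Silva, V, Oudot, S. Persistence stability for geometric complexes. Geometriae Dedicata 2014;173.

[15] Connelly, R. Generic global rigidity. Discrete & Computational Geometry 2005;33:549–563.

[16] Cruickshank, J, Jackson, B, Tanigawa, S. Global rigidity of triangulated manifolds. Advances in Mathematics 2024.

[17] Villányi, S. Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$. Journal of Combinatorial Theory, Series B 2025.

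[18] Gortler, SJ, Theran, L, Thurston, DP. Generic unlabeled global rigidity. Forum of Mathematics, Sigma 2019;7:e21.

[19] Garamvölgyi, D, Gortler, SJ, Jordán, T. Globally rigid graphs are fully reconstructible. Forum of Mathematics, Sigma 2022;10:e51.

[20] Billera, LJ, Thomas, H, van Willigenburg, S. Decomposable compositions, symmetric quasisymmetric functions and equality of ribbon Schur functions. Advances in Mathematics 2006;204.

## Appendix A: Proof of Theorem 3.1

We first construct, for each filtration, an open set on which a fixed globally rigid graph is visible.

**Lemma 1.** *For the Čech filtration and every $k\ge26$, there is a nonempty open set of $k$-tuples on which all edges of a fixed globally rigid graph on $\{1,\dots,k\}$ are visible.*

*Proof.* Write $k=a+b$ with $a,b\ge13$, and put

$$p(\theta)=(\cos\theta,\sin\theta,0),\qquad q(\varphi)=(1-\cos\varphi,0,\sin\varphi).$$

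Take the points $p(i\varepsilon)$ for $1\le i\le a$ and $q(j\varepsilon)$ for $1\le j\le b$. We have

$$\langle p(\theta)-p(\theta'),\,q(\varphi)-p(\theta')\rangle=1-\cos(\theta-\theta')+(\cos\theta-\cos\theta')(1-\cos\varphi).\tag{3}$$

For the chosen parameters with $\theta\ne\theta'$, this is at least $\varepsilon^2/2-O(\varepsilon^4)$, which is positive for small $\varepsilon$. So $p(\theta')$ lies outside the closed ball with diameter $p(\theta)q(\varphi)$. The isometry $(u,v,w)\mapsto(1-u,w,v)$ exchanges the two circles. Hence the diametral ball of a cross edge contains no other point of the cloud.

Perturb the cloud slightly so that all distances are distinct. When a cross edge enters, it belongs to no triangle. Each of the two groups is connected before any cross edge enters. Therefore every cross edge except the shortest creates a bar.

These edges form $K_{a,b}$ minus one edge. That graph is 12-connected, hence globally rigid by (R2). All the conditions used are open. □

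**Lemma 2.** *The same statement holds for the V-R filtration and every sufficiently large $k$.*

*Proof.* The cloud is a thick toroidal shell with forty layers.

**Step 1: a flat model.** Let $M\ge480$ and $N\ge M^2$ be even. Let $Q$ be the grid graph on $\mathbb Z_M\times\mathbb Z_N$, whose square *faces* tile a torus. Call a node $a=(a_1,a_2)$ *black* if $a_1+a_2$ is odd, and *white* otherwise.

For each node $a$ and each *layer* $0\le j\le39$, place a point $(a,j)$ in $(\mathbb R/M\mathbb Z)\times(\mathbb R/N\mathbb Z)\times\mathbb R$. Its horizontal position is $a$. Its height is $0.8j$ if $a$ is white, and $0.8j+0.05$ if $a$ is black. The pairs at distance less than $1.6$ are the following.

| Name | Pair | Length |
|---|---|---|
| post | $(a,j),(a,j+1)$ | $0.8$ |
| rung | $(a,j),(b,j)$, with $ab\in Q$ | $\sqrt{1.0025}$ |
| short brace | $(a,j),(b,j+1)$, with $ab\in Q$ and $a$ black | $1.25$ |
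| long brace | $(a,j+1),(b,j)$, with $ab\in Q$ and $a$ black | $\sqrt{1.7225}\approx1.312$ |
| diagonal | $(a,j),(a',j)$, with $a,a'$ opposite in a face | $\sqrt2$ |

Put $\eta=10^{-3}$ and make three modifications.

- *Shear.* In layer 1, move each point with odd $a_2$ by $4\eta$ in the first coordinate direction.
- *Pinch.* Assign to each edge of $Q$ a layer in $\{2,\dots,37\}$, so that edges assigned the same layer have black endpoints at grid distance greater than 2. A greedy assignment works, because each edge conflicts with 35 others. In the assigned layer, move the black end of the corresponding rung horizontally by $\eta$ toward its white end. Call this rung *pinched*.
- *Delete.* Remove $\nu$ black points from layer 39, at mutual grid distance at least 6, where $0\le\nu<80M$. There is room for them because $N\ge480M$.

Distances change by at most $8\eta$, so the five types keep their order. Two finer comparisons now hold.

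(a) Every pinched rung is shorter than every other rung. Its horizontal extent is $1-\eta$, and the others have horizontal extent at least 1.

(b) Each face has exactly one diagonal in layer 1 of length $\sqrt{1+(1-4\eta)^2}$, called its *short diagonal*. All other diagonals, in any layer, have length at least $\sqrt{1+(1-\eta)^2}$.

**Step 2: bending.** Put $r=M/2\pi$ and $R=N/2\pi$, and define

$$F(u,v,z)=\Big(\varrho\cos\frac vR,\ \varrho\sin\frac vR,\ (r+z)\sin\frac ur\Big),\qquad \varrho=R+(r+z)\cos\frac ur.\tag{4}$$

On $|z|\le40$ this map is an embedding. Its partial derivatives are orthogonal and have lengths $1+O(1/M)$. Its second derivatives are $O(1/M)$. So distances below 2 change by $O(1/M)$.

Conversely, a segment of length at most $1.5$ between two image points stays in the image of $|z|\le40$. It lifts to a path of length at most $1.5+O(1/M)$. Thus no new pair comes within distance $1.5$.

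Fix $M$ so large that the order of the five types and the comparisons (a) and (b) survive for all $N\ge M^2$. Then perturb the image slightly so that all distances are distinct. The cloud has $40MN-\nu$ points, and every large $k$ has this form.

**Step 3: visible edges.** Before the braces enter, the complex is a triangle-free graph. The posts and pinched rungs connect it, and they precede all other rungs by (a). So *every unpinched rung creates a bar*.

Call the quadrilateral $\{a,b\}\times\{j,j+1\}$, with $ab\in Q$, a *panel*. It is *complete* if none of its vertices was deleted. Triangulate $Q\times[0,39]$ by cutting each panel along its short brace. Before the long braces enter, every clique lies in one panel, so the V-R complex is a subcomplex of this triangulation.

The triangulation has no nonzero 2-cycle, because it is two-dimensional and deformation retracts onto $Q$. Hence the boundary of a complete panel does not bound before its short brace enters. It does bound afterwards. So *the short brace of every complete panel ends a bar*.

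Let $\Delta$ be the triangulation of the torus formed by $Q$ and the short diagonals. Every 3-clique in its graph is half of a face. Indeed, by the coloring it contains zero or two edges of $Q$. Three diagonals cannot form a triangle, since each changes the parity of $a_1$.

While the short diagonals are entering, (b) shows that $(a,j)\mapsto a$ is a simplicial map into a subcomplex of $\Delta$. That subcomplex consists of $Q$ and the faces whose short diagonals have entered. In it, the boundary of an unfilled face is nonzero in homology unless that face is the only unfilled one. The corresponding cycle in layer 1 is then also nonzero, and it becomes a boundary when its short diagonal enters. So *every short diagonal except possibly the last ends a bar*.

**Step 4: rigidity.** Let $G$ consist of the edges shown to be visible in Step 3. Give $(a,j)$ *level* $2j$ if $a$ is white and $2j+1$ if $a$ is black. Rungs and short braces join consecutive levels. Before deletion, they join each point to four points in each adjacent level.

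The graph of $\Delta$ contains $Q$, which is a product of two cycles and is 4-connected. It is therefore globally rigid by (R2). Layer 1 of $G$, which comprises levels 2 and 3, is this graph minus one diagonal $uv$. The points $u,v$ have the same level. Some point of level 1 or 4 is joined by short braces to $u$, $v$ and two more points of layer 1. So $G$ contains a 1-extension of the graph of $\Delta$. By (R1) we obtain a globally rigid subgraph, to which we add all points of level 1 and then of level 0.

We add the higher levels in increasing order. Every point there has four edges of $G$ to the level below, except for two kinds of *defect*, which have three:

- the black end of a pinched rung;
- a white point $(b,39)$ next to a deleted point $(a,39)$.

Each defect $v$ has a neighbor $w$ one level higher such that $w$ is not a defect and its other three lower neighbors are not defects. For the first kind, any upper neighbor works, by the spacing of the pinches. For the second kind, take $w=(2b-a,39)$.

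At each level, first add the non-defects not yet present, using four edges each. Then treat each defect $v$ with its neighbor $w$. Let $u$ be another lower neighbor of $w$. Adding $v$ with its three lower edges and a temporary edge $vu$ preserves global rigidity. The 1-extension that deletes $vu$ and inserts $w$ leaves only edges of $G$. By induction, $G$ is globally rigid.

Visibility for V-R depends only on the order of the distances, so it persists in a neighborhood of the cloud. □

**Proof of Theorem 3.1:** Let $G$ and the open set $V$ be given by Lemma 1 or Lemma 2. Enlarge $V$ to be invariant under isometries and dilations.

Let $Z$ be the set of $x$ for which some $k$-tuple $y$, not congruent to any relabelling of $x$, contains all $G$-lengths of $x$ among its distances. By the Tarski–Seidenberg theorem, $Z$ is semialgebraic. By (R3) it contains no generic tuple, so it has empty interior. A semialgebraic set with empty interior is nowhere dense. Also, $Z$ is invariant under isometries and dilations.

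Put $U=V\setminus\overline Z$. Part 1 holds on all of $V$. If $x\in U$ and $\mathrm{Bc}(y)=\mathrm{Bc}(x)$, then the $G$-lengths of $x$ are readable in $\mathrm{Bc}(y)$, so they are distances in $y$. Since $x\notin Z$, part 2 follows. □

## Appendix B: Proof of Theorem 4.1

*Proof.* As a distribution, $\mu=\sum_{\xi\in\Lambda^*}c(\xi)e^{2\pi i\xi\cdot p}$, with $|c(\xi)|\le c(0)=1$. For a test function $\phi$ on $(\mathbb R^3)^k$, write $\check\phi(K)=\int\phi(x)e^{2\pi iK\cdot x}dx$.

Let $O(3)$ act diagonally on frequency tuples $K=(K_1,\dots,K_k)$. For an orbit $\mathcal O$, let $\sigma_{\mathcal O}$ be its invariant probability measure. Averaging over translations and rotations in (1) gives

$$\int\phi\,d\Gamma_k^\mu=\sum_{\mathcal O}b_\mu(\mathcal O)\int\check\phi\,d\sigma_{\mathcal O},\qquad b_\mu(\mathcal O)=\sum_{\substack{K\in\mathcal O\cap(\Lambda^*)^k\\K_1+\dots+K_k=0}}\ \prod_{i=1}^kc(K_i).\tag{5}$$

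Put $b=b_\mu-b_{\mu'}$. Each orbit lies on a sphere centered at the origin. So only finitely many orbits with $b\ne0$ meet a given ball. The sum of $|b|$ over them grows at most polynomially with the radius.

Fix an orbit $\mathcal O_0$ and a point $K_0\in\mathcal O_0$. The orbit is a compact manifold. Let $m$ be its dimension and $v$ its volume. Its tangent space at $K_0$ is

$$T=\{AK_0:\ A\text{ skew-symmetric}\}.$$

The normal space $T^\perp$ meets $U$. To see this, take $x\in U$ and choose $R\in O(3)$ maximizing $K_0\cdot Rx$. Differentiating in $R$ gives $Rx\in T^\perp$, and $Rx\in U$.

Choose $\chi\in C_c^\infty(U)$, nonnegative and positive at a point of $T^\perp$. For $s\ge1$ put

$$\phi_s(x)=s^{-3k}\chi(x/s)\,e^{-2\pi iK_0\cdot x}.$$

This function is supported in $U$, and $\check\phi_s(K)=\check\chi(s(K-K_0))$. The hypothesis and (5) give

$$0=\sum_{\mathcal O}b(\mathcal O)\int\check\chi\big(s(K-K_0)\big)\,d\sigma_{\mathcal O}(K).\tag{6}$$

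The other orbits with $b\ne0$ stay a fixed positive distance from $K_0$. Since $\check\chi$ is a Schwartz function, their total contribution to (6) decays faster than any power of $s$.

For $\mathcal O_0$, write the orbit near $K_0$ as a graph over $T$ and rescale by $s$. Dominated convergence and Fourier inversion give

$$s^m\int\check\chi\big(s(K-K_0)\big)\,d\sigma_{\mathcal O_0}(K)\ \longrightarrow\ \frac1v\int_T\check\chi=\frac1v\int_{T^\perp}\chi>0.\tag{7}$$

Multiplying (6) by $s^m$ and letting $s\to\infty$ yields $b(\mathcal O_0)=0$.

Thus all coefficients in (5) agree. Since $c(0)=1$, the coefficients of order $j\le k$ are those of the orbits of tuples $(K_1,\dots,K_j,0,\dots,0)$. They agree as well. □

## Appendix C: Proofs of Theorem 4.2 and Corollary 1

We begin with the standard moment argument.

**Lemma 3.** *If $\Gamma_k^\mu=\Gamma_k^{\mu'}$ for all $k$, then $\mu$ and $\mu'$ are congruent.*

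*Proof.* Integrate the random measure $g_*\mu$ of (1) against finitely many compactly supported continuous functions. The resulting random vector is bounded, and the $\Gamma_k^\mu$ determine its moments. So the random measures associated with $\mu$ and $\mu'$ have the same law.

These laws are carried by the isometry orbits of $\mu$ and $\mu'$. Each orbit is compact in the vague topology, being a continuous image of the product of $O(3)$ and a torus. The orbits must therefore intersect. □

**Proof of Theorem 4.2:** By Lemma 3, $\Gamma_j^\mu\ne\Gamma_j^{\mu'}$ for some $j$. Let $k\ge k_0=\max(j,k_*)$, and take $U$ from Theorem 3.1. By Theorem 4.1 there is a real $\phi\in C_c(U)$ with

$$\gamma:=\int\phi\,d\Gamma_k^\mu\ \ne\ \gamma':=\int\phi\,d\Gamma_k^{\mu'}.$$

Define

$$f(x)=\int_{O(3)}\int_{\mathbb R^3}\phi\big(R(x_1+t),\dots,R(x_k+t)\big)\,dt\,dR.\tag{8}$$

This function is bounded, continuous and invariant under isometries. It vanishes unless $x$ is congruent to a point of the compact set $E=\operatorname{supp}\phi\subset U$. In particular, it vanishes when $\operatorname{diam}x$ exceeds some number $\delta$.

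Splitting the $t$-integral into lattice translates of $D$ and using periodicity gives

$$\int_{\{x_1\in D\}}f\,d\mu^{\otimes k}=\gamma\,\mathrm{vol}(D).$$

Only $O(L^2)$ cells lie within distance $\delta$ of the boundary of $W_L$. Hence

$$\int_{W_L^k}f\,d\mu^{\otimes k}=\gamma L^3+O(L^2),\qquad \mu(W_L)=L^3+O(L^2),\tag{9}$$

and likewise for $\mu'$.

Let $f^{\rm sym}(x)=\sum_\pi f(\pi x)$, where $\pi$ runs over all relabellings. Set $\Theta(\mathrm{Bc}(x))=f^{\rm sym}(x)$ for $x\in E$, and set $\Theta=0$ outside the compact set $\mathrm{Bc}(E)$. By Theorem 3.1(2), this is well defined. It is continuous on $\mathrm{Bc}(E)$ because $E\to\mathrm{Bc}(E)$ is a quotient map. So $\Theta$ is bounded and Borel.

The identity $\Theta(\mathrm{Bc}(y))=f^{\rm sym}(y)$ holds for every $k$-tuple $y$. If $\mathrm{Bc}(y)\in\mathrm{Bc}(E)$, it follows from Theorem 3.1(2). Otherwise both sides vanish. By (9), the limits in (2) are $k!\,\gamma$ and $k!\,\gamma'$. □

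**Proof of Corollary 1:** Choose $k$ and then $L$ large enough for every pair of media, and put $B=\sqrt3L$. The barcodes of $k$ points in a window form a compact set. They have boundedly many bars, all contained in $[0,B]$. Each Haar coefficient is continuous on this set.

The full sequence of coefficients determines $\widetilde r$ almost everywhere, and hence determines the barcode. By the Stone–Weierstrass theorem, polynomials in the coefficients are dense among the continuous functions on this compact set. So for each pair of media, some polynomial in finitely many coefficients has different expectations under their two laws.

Take a resolution that includes all the coefficients involved. Average these polynomials over the $n$ clouds, and select the medium with the nearest vector of expectations. Hoeffding's inequality gives the error bound. □

## Appendix D: Proofs of Theorems 6.1 and 6.2

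Two observations are used in both proofs.

*Samples from a diffuse medium are almost surely generic.* By Fubini's theorem and induction on the number of points, a fixed nonzero polynomial in their coordinates vanishes with probability zero. There are only countably many polynomials over $\mathbb Q$.

*Isolated tuples contribute their own bars.* Suppose a tuple $x$ of sample points has diameter at most $\delta$, and no other sample point lies within $3\delta$ of $x_1$. Up to scale $\delta$, its complex is disjoint from that of the other points. By that scale all its degree-one bars have ended. So $\mathrm{Bc}(x)$ is part of the barcode of the sample.

**Proof of Theorem 6.1:** Take $k,G,U,f,\delta,\gamma,\gamma'$ as in the proof of Theorem 4.2. For a barcode, let $T$ be the sum of $f(x)$ over the congruence classes of generic labelled tuples $x\in U$ whose $G$-lengths are all readable. Labelled $G$-lengths determine such a class. So $T$ is a finite sum of a Borel function over tuples of readable lengths.

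By (R4), almost surely each class in this sum is represented by a tuple of distinct sample points. That tuple is unique, since all distances in the sample are distinct.

Let $T_0=\sum f(x)$, summed over all ordered $k$-tuples of distinct sample points. Let $T_1=\sum|f(x)|$, summed over those tuples that have another sample point within $3\delta$ of $x_1$. Every isolated tuple with $f(x)\ne0$ contributes to $T$, by Theorem 3.1(1). Therefore

$$|T-T_0|\le T_1\quad\text{almost surely}.\tag{10}$$

The Mecke formula and (9) give

$$\mathbb E\,T_0=\lambda^k\big(\gamma L^3+O(L^2)\big),\qquad \mathbb E\,T_1\le C\lambda^{k+1}L^3,$$

with $C$ independent of $\lambda$ and of $L\geq1$. The same holds for $\mu'$ with $\gamma'$.

Condition on the window and group the terms by the unit cube containing $x_1$. Then $T_0$ and $T_1$ are sums of $O(L^3)$ variables with bounded second moments and a bounded range of dependence. Their variances are $O(L^3)$.

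Choose $\lambda_0$ with $C\lambda_0<|\gamma-\gamma'|/8$ for both media. By (10) and Chebyshev's inequality, $T/(\lambda^kL^3)$ is closer to the correct one of $\gamma,\gamma'$ except with probability $O(L^{-3})$. □

**Proof of Theorem 6.2:** The area measure of a periodic analytic surface is diffuse. Indeed, a polynomial that vanishes on a subset of positive area vanishes on the whole connected surface. It then vanishes on a translate of the lattice, so it is zero.

Take $k=k_*$ and $G,U$ from Theorem 3.1. Let $\mathcal A_S$ consist of the barcodes whose readable lengths include all $G$-lengths of some generic $x\in S^k$. As a projection of a Borel set, it is universally measurable.

*Part 1.* Suppose the barcode of a generic sample from $S'$ lies in $\mathcal A_S$. By (R4), some $k$ distinct sample points can be moved into $S$ by an isometry. It suffices to show that such $k$-tuples form a null set in $(S')^k$.

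Consider the real-analytic set

$$\Sigma=\{(g,y)\in\mathrm{Isom}(\mathbb R^3)\times(S')^k:\ gy_i\in S\text{ for all }i\}.$$

For each $g$, the set $S'\cap g^{-1}S$ is a proper analytic subset of $S'$. Otherwise $gS'$ would be open and closed in $S$, hence equal to $S$. So this set has dimension at most one, and each fiber of $\Sigma$ over $g$ has dimension at most $k$.

The isometry group has dimension six. Hence $\Sigma$ is a countable union of analytic manifolds of dimension at most $k+6<2k$. Its projection to $(S')^k$ has measure zero.

*Part 3.* Since $U$ is open and invariant under dilations, it contains a product of disjoint open balls $B_1,\dots,B_k$ of radius $2\operatorname{diam}D$. Their union has diameter $\delta\le C'\operatorname{diam}D$, with $C'$ absolute. The same holds after any common translation of the balls, so they can be placed in any window of side at least $2\delta$.

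Each ball contains a fundamental cell, so it meets $S$ in positive area. With positive probability the $k$ sample points fall one in each ball. Their barcode then lies in $\mathcal A_S$ almost surely.

*Part 2.* Fix such balls, and let $B_0$ be the ball of radius $4\delta$ concentric with $B_1$. Consider the event that a Poisson process on $S$ has exactly one point in each $B_i$ and no other point in $B_0$. It has some probability $p>0$. On this event the $k$ points form an isolated tuple in $U\cap S^k$, which is almost surely generic. If $B_0$ lies in the window, the barcode then lies in $\mathcal A_S$.

For large $L$, the window contains at least $c'L^3$ disjoint lattice translates of $B_0$, for some $c'>0$. The corresponding events are independent, and each has probability $p$. All of them fail with probability at most $(1-p)^{c'L^3}$. □
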